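\documentclass[10pt,conference,letterpaper]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts,mathtools}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ecc}{ecc}
\DeclareMathOperator{\sr}{sr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ua}{u^{\mathrm a}}
\newcommand{\Au}{A_{\mathrm u}}
\newcommand{\Bu}{B_{\mathrm u}}
\allowdisplaybreaks

\title{\LARGE\bf On the limits of $\ell_2$-performance in weakly-hard real-time control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies linear plants under state feedback whose control input is lost, and replaced by zero, at most $d$ times in every window of $s$ steps.
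Standard designs for such weakly-hard real-time systems rest on a graph whose size can be exponential in $s$, and they do not reveal how the best performance over all causal controllers depends on $d$ and $s$.
We show that every unstable, stabilizable plant without eigenvalues on the unit circle has a loss capacity $p^*$: the largest $d$ for which some causal controller achieves $\ell_2$-performance is $p^*s+o(s)$.
Each loss ratio below $p^*$ is tolerated, for all window lengths at once, by one static piecewise linear feedback that uses neither the graph nor acknowledgments.
For the same plants, the optimal $\ell_2$-gain from a full state disturbance to the state and input equals $\Lambda^d$ up to a factor polynomial in $d$, provided that $s/(d+1)$ exceeds a plant-dependent constant.
Both $p^*$ and $\Lambda$ are characterized by norm inequalities in which the window does not appear.
For a single input, we also bound the growth exponent of the optimal gain at every ratio below $p^*$, and the bounds coincide under a monotonicity condition.
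A second-order example is worked out in closed form.
\end{abstract}

\begin{keywords}
control over communication, switched systems, fundamental limitations
\end{keywords}

\section{INTRODUCTION}
A control input that is dropped by a network or computed too late leaves the plant without feedback for one step.
If such losses are independent random events, a critical loss probability separates the channels over which a plant can be stabilized in mean square from the others \cite{Schenato2007}.
Deterministic guarantees call for a different model.
Weakly-hard real-time (WHRT) constraints \cite{Bernat2001} require $r$ successes in every window of $s$ attempts, and thus allow $d=s-r$ losses per window.
They are used for packet loss \cite{Blind2015,Linsenmayer2017} and for deadline misses \cite{Maggio2020}.

The established approach encodes the constraint in a graph and attaches a Lyapunov function to each node.
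In this way, Seidel, Lang and Allg\"ower \cite{Seidel2023} obtain sufficient linear matrix inequalities for $\ell_2$-performance, along with switched and non-switched linear controllers; see \cite{Lang2024} for robust performance.
For a fixed graph, path-dependent matrix inequalities \cite{Lee2006} and multinorms \cite{Philippe2016} give nonconservative conditions for classes of linear controllers and for stability analysis, respectively.
Stabilizability by inputs that may depend on future losses is treated in \cite{Jungers2018}.
All these methods handle one constraint at a time, and at a fixed ratio $d/s$ the graph grows exponentially with $s$ \cite{Vreman2022}.
Several issues raised in \cite{Seidel2023} are therefore beyond their reach.
How much worse is a long window than a short one with the same loss ratio?
What is gained from acknowledgments and from switching with the graph, and what from an actuator that can compute?

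Conditions without a graph are also classical.
They ask for one Lyapunov function that shrinks by a factor $a$ at each success and grows by at most a factor $b$ at each loss \cite{Hassibi1999,Zhang2001}; see \cite{DePersis2015} for a counterpart under denial-of-service.
These conditions have been used as sufficient ones.
The closest converse result we know \cite{DellaRossa2024} concerns uncontrolled systems with average dwell time, and it starts from a trajectory bound that already contains two rates.
Controller memory is unnecessary for stabilization under arbitrary switching \cite{AlvesLima2026}, but under a WHRT constraint past losses carry information about future ones.
A threshold in the window ratio appears in \cite{Chitour2010} for static linear feedback in continuous time.

This paper addresses the limits that hold for \emph{all} causal state-feedback controllers when lost inputs are set to zero.
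We prove that the two-rate condition, stated with general norms on the blocks of a cascade, is asymptotically necessary for a given decay rate as the window grows (Theorems~\ref{thm:synthesis} and~\ref{thm:converse}).
For unstable, stabilizable plants without eigenvalues on the unit circle, we then obtain the following.
\begin{itemize}
\item The number of tolerable losses per window is $p^*s+o(s)$, and static feedback attains every ratio below $p^*$.
Memory, acknowledgments, the graph and the hold strategy therefore gain at most $o(s)$ losses (Theorem~\ref{thm:capacity}).
\item The optimal $\ell_2$-gain from a full state disturbance to state and input is at least $\Lambda^d$, where $\Lambda$ lies between the spectral radius and the product of the unstable eigenvalue moduli.
If $s/(d+1)$ is large enough, this bound is attained up to a polynomial factor (Theorem~\ref{thm:gain}).
\item For a single input, we give two-sided bounds on the exponent of the optimal gain at all ratios below $p^*$, which agree under a monotonicity condition (Theorem~\ref{thm:exponent}).
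\end{itemize}

The norms are constructed as in the theory of the joint spectral radius \cite{Rota1960} and of robust control Lyapunov functions \cite{Blanchini1995}, and the static feedback uses the vertex interpolation of \cite{Gutman1986}.
The main step turns a family of loss strategies that merely pay a price for each loss into one that respects every window.
Its idea of adapting the price to an accumulated debt comes from Blackwell's approachability theorem \cite{Blackwell1956} and from virtual queues \cite{Neely2010}.
Here the payoff is unbounded, since the controller may steer the state exactly to zero, and this requires a separate algebraic argument.

Section~\ref{sec:setup} describes the setup and Section~\ref{sec:norms} introduces two-rate norms.
Section~\ref{sec:synthesis} contains the static controller and Section~\ref{sec:capacity} the converse results.
The optimal gain is the subject of Section~\ref{sec:gain}.
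An example follows in Section~\ref{sec:example}, and conclusions in Section~\ref{sec:conclusions}.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $\sr(A)$ for the spectral radius, and $\im B$ for the image of $B$.
For a norm $V$, $\ecc(V)$ is the logarithm of the ratio between its maximum and its minimum on the unit sphere.
The letter $C$ denotes positive constants that may change from line to line.
Young's inequality refers to $\|g*w\|_{\ell_2}\le\|g\|_{\ell_1}\|w\|_{\ell_2}$.

\section{SETUP}\label{sec:setup}
Consider the plant
\begin{equation}\label{eq:plant}
x_{k+1}=Ax_k+B\ua_k+w_k,\qquad z_k=(x_k,\ua_k),
\end{equation}
with $x_k,w_k\in\R^n$ and $\ua_k\in\R^m$.
The controller computes $u_k$, which arrives if $\mu_k=1$ and is lost if $\mu_k=0$.
Unless stated otherwise, the actuator follows the zero strategy $\ua_k=\mu_ku_k$.
The hold strategy is $\ua_k=\mu_ku_k+(1-\mu_k)\ua_{k-1}$ with $\ua_{-1}=0$.

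\subsection{WHRT constraints}
Let $L(j,k)$ be the number of losses at times $j,\dots,k-1$.
\begin{definition}[\cite{Bernat2001}]
Let $0\le d<s$. The sequence $\mu$ satisfies the WHRT constraint $\binom{s-d}{s}$, or is \emph{$(d,s)$-admissible}, if $L(k,k+s)\le d$ for all $k\ge0$.
\end{definition}

Covering an interval by windows shows that
\begin{equation}\label{eq:count}
L(j,k)\le p(k-j)+d\quad\text{whenever } d/s\le p.
\end{equation}
A \emph{causal controller} chooses $u_k$ as an arbitrary function of $x_0,\dots,x_k$ and $\mu_0,\dots,\mu_{k-1}$.
It may thus be nonlinear, use acknowledgments, and be tailored to $(d,s)$.
A \emph{loss rule} chooses $\mu_k$ from the same data.
All statements about loss rules are for $w=0$ and hold for every initial state and every input sequence.
Against a given controller, a loss rule produces an ordinary loss sequence.

\subsection{$\ell_2$-performance}
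\begin{definition}
A controller achieves \emph{$\ell_2$-performance with gain $\gamma$} if, for every $(d,s)$-admissible $\mu$, all trajectories with $w=0$ tend to zero, and $\|z\|_{\ell_2}\le\gamma\|w\|_{\ell_2}$ whenever $x_0=0$.
The infimum of these $\gamma$ over all causal controllers is denoted $\gamma^*(d,s)\in[0,\infty]$.
A controller achieves \emph{decay rate $\rho$} if there is $C$ with $|x_k|\le C\rho^k|x_0|$ for $w=0$ and all $k$, $x_0$ and admissible $\mu$.
\end{definition}

Our upper bounds on gains extend, with other constants, to the general performance channels of \cite{Seidel2023}.
So do our impossibility results, because they exhibit diverging trajectories.
Lower bounds on finite gains refer to the channel in \eqref{eq:plant}.
The following assumption is imposed only where it is cited.
\begin{assumption}\label{ass}
The pair $(A,B)$ is stabilizable, $\sr(A)>1$, and $A$ has no eigenvalue on the unit circle.
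\end{assumption}

\section{TWO-RATE NORMS}\label{sec:norms}
This section introduces one certificate for the controller and one for the losses, and shows that one of them always exists.

\subsection{Upper and lower norms}
For rates $a,b>0$, define the monotone operator
\[
(\cT V)(x)=\max\Big\{\frac{V(Ax)}{b},\ \min_u\frac{V(Ax+Bu)}{a}\Big\},
\]
which maps seminorms to seminorms.
\begin{definition}
A norm $V$ is an \emph{upper norm} of $(A,B)$ with rates $(a,b)$ if $\cT V\le V$, and a \emph{lower norm} if $\cT V\ge V$.
\end{definition}

The rates of an upper norm may be increased, and those of a lower norm decreased.
For an upper norm, a minimizing input satisfies $V(Bu)\le2V(Ax)$, so it can be chosen with $|u|\le C|x|$.
We call this choice the \emph{greedy feedback}.
For a lower norm, the \emph{greedy loss rule} sets $\mu_k=0$ if and only if $V(Ax_k)\ge bV(x_k)$.
It guarantees
\begin{equation}\label{eq:greedy}
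V(x_k)\ge a^{k-L(0,k)}\,b^{L(0,k)}\,V(x_0),
\end{equation}
and this remains true for any seminorm with $\cT V\ge V$.

\subsection{Cascades and an alternative}
Let $W$ be an $A$-invariant subspace.
In state coordinates adapted to $W$ and input coordinates adapted to $\{u:Bu\in W\}$,
\[
A=\begin{bmatrix}A_{11}&A_{12}\\0&A_{22}\end{bmatrix},\qquad
B=\begin{bmatrix}B_{11}&B_{12}\\0&B_{22}\end{bmatrix}.
\]
Input blocks may be empty.
We call $(A_{11},B_{11})$ a \emph{subpair} if $W\ne\{0\}$, and $(A_{22},B_{22})$ a \emph{quotient} if $W\ne\R^n$.
The state of a quotient evolves as in \eqref{eq:plant}, so a loss rule for a quotient can be applied to the whole plant.
A quotient of a quotient is a quotient.
Under Assumption~\ref{ass}, $(\Au,\Bu)$ denotes the quotient by the stable subspace of $A$; it is controllable.

\begin{definition}
A \emph{cascade} for $(A,B)$ is a choice of state and input coordinates in which $A$ and $B$ are block upper triangular, together with an upper norm $V_j$ with rates $(a_j,b_j)$ for each diagonal pair $(A_{jj},B_{jj})$.
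For $p\in[0,1)$ and $\rho\in(0,1]$, it is a \emph{$(p,\rho)$-certificate} if
\begin{equation}\label{eq:cert}
a_j\le b_j\quad\text{and}\quad a_j^{1-p}b_j^{\,p}<\rho\quad\text{for all }j.
\end{equation}
\end{definition}

\begin{lemma}[Alternative]\label{lem:alt}
Let $\mathcal R$ be a set of rate pairs.
If $(A,B)$ has no cascade with all rates in $\mathcal R$, then there is one quotient that has, for every $(a,b)\in\mathcal R$, a lower norm with rates $(\theta a,\theta b)$ for some $\theta=\theta(a,b)>1$.
\end{lemma}
\begin{proof}
For $(a,b)\in\mathcal R$, put $U_0=|\cdot|$ and $U_{i+1}=\max\{U_0,\cT U_i\}$.
These norms increase to a limit $U_\infty$.
The set $W$ on which $U_\infty$ is finite is a subspace, and $U_\infty$ is a norm on it.
Let $x\in W$. Then $U_\infty(Ax)\le bU_\infty(x)$.
The sets $\{y\in Ax+\im B: U_i(y)\le aU_\infty(x)\}$ are nonempty, compact and nested, so some $u$ satisfies $U_\infty(Ax+Bu)\le aU_\infty(x)$.
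In particular, $Ax\in W$ and $Bu\in W$.

We use induction on $n$.
Suppose that $W\neq\{0\}$ for some $(a,b)\in\mathcal R$.
Then the subpair on $W$ has the upper norm $U_\infty$.
By hypothesis, $W\ne\R^n$ and the quotient by $W$ has no cascade with rates in $\mathcal R$.
The induction hypothesis applies to this quotient.

Suppose instead that $W=\{0\}$ for all $(a,b)\in\mathcal R$, and fix $(a,b)$.
The increasing open sets $\{U_i>2\}$ cover the unit sphere, so $U_i\ge2U_0$ for some $i$.
Choose $\theta>1$ with $\theta^i<2$, and let $\cT'$ and $U_i'$ belong to the rates $(\theta a,\theta b)$.
For $x\ne0$ we have $U'_{i+1}(x)\ge U'_i(x)\ge\theta^{-i}U_i(x)>U_0(x)$.
Hence $\cT'U_i'=U'_{i+1}\ge U'_i$, and $(A,B)$ itself is the required quotient.
\end{proof}

\section{CONTROLLER SYNTHESIS}\label{sec:synthesis}
We first record that certificates yield controllers.
This is the two-rate argument of \cite{Hassibi1999,Zhang2001}, applied block by block.

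\begin{theorem}[Static synthesis]\label{thm:synthesis}
Suppose that $(A,B)$ has a $(p,\rho)$-certificate.
Then there are a continuous piecewise linear map $\kappa$ and a constant $C$ such that, for all $(d,s)$ with $d/s\le p$, the controller $u_k=\kappa(x_k)$ achieves decay rate $\rho$ and $\ell_2$-performance with gain $C^{d+1}$.
\end{theorem}
\begin{proof}
Inscribe in the unit ball of $V_j$ a polytope that contains $(1+\varepsilon)^{-1}$ times this ball, and triangulate its boundary.
Let $\kappa_j$ equal the greedy feedback at the vertices, and extend it linearly to the cone over each simplex.
By convexity,
$V_j(A_{jj}y+B_{jj}\kappa_j(y))\le(1+\varepsilon)a_jV_j(y)$.
Multiply all rates by $1+\varepsilon$, with $\varepsilon$ so small that \eqref{eq:cert} persists.
Apply $u^j=\kappa_j(x^j)$, where superscripts denote blocks. Then
\begin{equation}\label{eq:casc}
V_j(x^j_{k+1})\le a_j^{\mu_k}b_j^{1-\mu_k}V_j(x^j_k)+Cf^j_k,
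\end{equation}
where $f_k^j=|w_k|+\sum_{l>j}|x^l_k|$.
Put $\sigma=\max_ja_j^{1-p}b_j^p<\rho$ and $\theta=\max_jb_j/a_j$. By \eqref{eq:count},
\[
|x_k^j|\le C\theta^d\Big(\sigma^k|x_0^j|+\sum_{i<k}\sigma^{k-1-i}f_i^j\Big).
\]
Induction from the last block to the first gives $|x_k|\le C\theta^{nd}(k+1)^n\sigma^k|x_0|$ for $w=0$.
With Young's inequality it also gives $\|x\|_{\ell_2}\le C\theta^{nd}\|w\|_{\ell_2}$ for $x_0=0$.
Finally, $|\ua_k|\le C|x_k|$.
\end{proof}

This controller discards all information about past losses.
The next section shows how little that costs for long windows.

\section{LOSS CAPACITY}\label{sec:capacity}
A \emph{$(p,\rho)$-family} on an interval $I\subset[0,\infty)$ is a collection of lower norms $V_t$, $t\in I$, with rates $(\rho e^{-pt},\rho e^{(1-p)t})$.
Here $p\in[0,1)$ and $\rho>0$.
By \eqref{eq:greedy}, the greedy loss rule of $V_t$ guarantees
\begin{equation}\label{eq:price}
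V_t(x_k)\ge\rho^ke^{t(L(0,k)-pk)}V_t(x_0).
\end{equation}
We think of $t$ as the price of a loss.
None of these rules need respect a window constraint, because the controller influences how often they drop the input.

\subsection{From prices to windows}
The first lemma keeps the state away from zero within a hard loss budget, although at a poor rate.

\begin{lemma}[Survival]\label{lem:surv}
Suppose that $(A,B)$ has a $(p,\rho)$-family on $[0,\infty)$.
Then there are $c>0$, $R_0\ge0$ and a loss rule such that $L(0,k)\le pk+R_0$ and $|x_k|\ge c^k|x_0|$ for all $k$.
\end{lemma}
\begin{proof}
Define subspaces $Z^i_R$ for $R\in\R$ and integers $i\ge0$.
For $R<0$, let $Z_R^i=\R^n$. For $R\ge0$, let $Z_R^0=\{0\}$ and
\begin{equation}\label{eq:Z}
Z^{i+1}_R=\{x: Ax\in Z^i_{R+p-1}\cap(Z^i_{R+p}+\im B)\}.
\end{equation}
They increase with $i$ and decrease with $R$.
For each $R$ they are eventually equal to a subspace $Z_R$, and these limits satisfy \eqref{eq:Z} without superscripts.
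The $Z_R$ form a chain, so only finitely many are distinct, and there are $R_0\ge0$ and $Z$ with $Z_R=Z$ for all $R\ge R_0$.

We claim that $Z=\{0\}$.
Choose $N\ge1$ with $Z=Z^N_{R_0+2}$, and let $x_0\in Z$.
By \eqref{eq:Z}, inputs depending linearly on the current state can keep $x_k$ in $Z^{N-k}_{R_0+2+pk-L(0,k)}$.
Stop at the first $k$ with $L(0,k)-pk\ge1$ or $k=N$.
At that time $L(0,k)-pk<2$, so $x_k\in Z$, and $x_k=0$ if $k=N$.
Only finitely many linear maps are involved. Hence, at the stopping time,
\[
\rho^{-k}e^{-t(L(0,k)-pk)}|x_k|\le Ce^{-t}|x_0|
\]
for all $t\ge0$, with $C$ independent of $t$, $x_0$ and the losses.
Fix $t$ with $Ce^{-t}\le1/2$ and repeat the procedure indefinitely.
The left-hand side then tends to zero along the stopping times, whatever the losses.
By \eqref{eq:price}, this forces $x_0=0$.

For $R\ge0$, the seminorm
\[
\max\{\dist(Ax,Z_{R+p-1}),\ \dist(Ax,Z_{R+p}+\im B)\}
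\]
has kernel $Z_R$. It is thus at least $c\dist(x,Z_R)$, and one $c>0$ serves for all $R$ because only finitely many subspaces occur.
Put $R_k=R_0+pk-L(0,k)$.
Set $\mu_k=0$ exactly when, for $x=x_k$ and $R=R_k$, the first distance exceeds the second.
This never happens if $R_k+p-1<0$, so $R_k\ge0$ for all $k$.
Moreover, $\dist(x_k,Z_{R_k})\ge c^k\dist(x_0,Z)=c^k|x_0|$.
\end{proof}

The second lemma recovers almost the full rate $\rho$.

\begin{lemma}[Adaptive price]\label{lem:adapt}
Suppose that $(A,B)$ has a $(p,\rho)$-family on $[0,\infty)$, and let $0<\delta\le1-p$.
Then there are integers $N,M\ge1$ and a loss rule such that
\begin{align*}
L(j,k)&\le(p+\delta)(k-j)+M&&\text{for all }j\le k,\\
|x_{iN}|&\ge(\rho e^{-\delta})^{iN}|x_0|&&\text{for all }i\ge0.
\end{align*}
\end{lemma}
\begin{proof}
Assume $x_0\neq0$ and take $c,R_0$ from Lemma~\ref{lem:surv}.
Let $t_j=e^{j\delta/8}-1$.
Let $J\ge1$ and then $N\ge1$ be the least integers with
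\begin{gather}
t_{J-1}\delta/2\ge\log(\rho/c),\label{eq:J}\\
\delta N/2\ge\max\Big\{R_0,\ \max_{0\le j<J}\frac{\ecc(V_{t_j})}{1+t_j}\Big\}.\label{eq:N}
\end{gather}
Divide time into rounds of $N$ steps and maintain a debt $D$, initially $0$.
After a round with $\ell$ losses, replace $D$ by $\max\{0,D+\Delta\}$, where $\Delta=\ell-(p+\delta)N\in[-N,N]$.
At the start of a round, let $j=\lfloor D/N\rfloor$.
If $j<J$, use the greedy loss rule of $V_{t_j}$ during the round.
Otherwise, restart the rule of Lemma~\ref{lem:surv}.

Let $\psi(D)=\max\{0,e^{\delta D/(8N)}-1\}$ and $\Psi(D)=\int_0^D\psi$.
Since $\Psi$ vanishes on $(-\infty,0]$, a round changes $\Psi(D)$ by $\int_D^{D+\Delta}\psi$.
On the interval of integration,
\begin{equation}\label{eq:ratio}
e^{-\delta/8}\le\frac{1+\psi}{1+t_j}\le e^{\delta/4},
\end{equation}
and therefore $|\psi-t_j|\le(1+t_j)\delta/2$.

If $j<J$, then \eqref{eq:price} shows that $\log|x|$ changes by at least
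$N\log\rho+t_j\Delta+t_j\delta N-\ecc(V_{t_j})$.
Meanwhile $\Psi(D)$ changes by at most $t_j\Delta+(1+t_j)\delta N/2$.
By \eqref{eq:N}, the difference is at least $N(\log\rho-\delta)$.

If $j\ge J$, then $\Delta\le R_0-\delta N\le-\delta N/2$.
Now $\log|x|$ changes by at least $N\log c$, and $\Psi(D)$ by at most $-t_{J-1}\delta N/2$.
By \eqref{eq:J}, the difference is at least $N\log\rho$.

Consequently, after $i$ rounds,
\begin{equation}\label{eq:pot}
\log|x_{iN}|\ge\log|x_0|+iN(\log\rho-\delta)+\Psi(D),
\end{equation}
and $\Psi\ge0$ gives the growth estimate.
The debt can increase only when $D<JN$, so it stays below $(J+1)N$.
The sum of the $\Delta$ over consecutive rounds is at most the debt at their end.
Every time interval is covered by whole rounds with at most $2N$ extra steps, so $M=(J+3)N$ suffices.
\end{proof}

\subsection{Converse results}
Together with Theorem~\ref{thm:synthesis}, the next result shows that certificates are asymptotically exact. It holds for every pair $(A,B)$.

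\begin{theorem}[Converse]\label{thm:converse}
Suppose that $(A,B)$ has no $(p,\rho)$-certificate.
For every $\delta>0$ there is $M$ such that no causal controller achieves decay rate $\rho e^{-\delta}$ when $d\ge(p+\delta)s+M$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:alt}, some quotient has a $(p,\rho e^{-\delta/3})$-family on $[0,\infty)$.
Apply Lemma~\ref{lem:adapt} to it with $\min\{\delta/3,1-p\}$ in place of $\delta$.
The resulting losses are admissible, and the quotient state is at least $(\rho e^{-2\delta/3})^k$ times its initial size for infinitely many $k$.
\end{proof}

Under Assumption~\ref{ass}, a small increase of the loss ratio turns slow decay into divergence.

\begin{lemma}\label{lem:boost}
Let Assumption~\ref{ass} hold, let $q\in[0,1)$, and let $I=[0,T]$ or $I=[0,\infty)$.
Suppose that there is no $(q,1)$-certificate with all $\log(b_j/a_j)\in I$.
Then there are $K>0$ and a quotient that has on $I$ a $(q,1/2)$-family and, for all small $\delta>0$, a $(q+K\delta,e^{2\delta})$-family.
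\end{lemma}
\begin{proof}
Lemma~\ref{lem:alt} gives a quotient $(\hat A,\hat B)$ with a lower norm for all rates such that $\log(b/a)\in I$ and $a^{1-q}b^q<1$.
This includes the first family.
For $a=b<1$, a lower norm satisfies $V(\hat Ax)\ge aV(x)$.
Hence $\hat A$ has no eigenvalue inside the unit circle, and by Assumption~\ref{ass} none on it.
There are therefore $\tau>0$ and a norm with $\|\hat Ax\|\ge e^{2\tau}\|x\|$.
Put $K=3/\tau$, $p=q+K\delta$ and $\rho=e^{2\delta}$, where $2\delta\le\tau$ and $p<1$.
Consider $(a,b)=(\rho e^{-pt},\rho e^{(1-p)t})$ with $t\in I$.
If $t\le\tau$, then $b\le e^{2\tau}$ and $\|\cdot\|$ is a lower norm.
If $t>\tau$, then $a^{1-q}b^q=e^{2\delta-K\delta t}<1$, so a lower norm exists.
\end{proof}

Under Assumption~\ref{ass}, define the \emph{loss capacity} and the number of tolerable losses by
\begin{align*}
p^*&=\sup\{p: (A,B)\text{ has a $(p,1)$-certificate}\},\\
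d^*(s)&=\max\{d<s:\gamma^*(d,s)<\infty\}.
\end{align*}
A stabilizing linear feedback yields an upper norm with $a<1$, so $p^*>0$.
Since $a_j\le b_j$, a $(p,1)$-certificate exists for every $p\in[0,p^*)$, and Theorem~\ref{thm:synthesis} applies to it.

\begin{theorem}[Loss capacity]\label{thm:capacity}
Under Assumption~\ref{ass},
\[
p^*s-1\le d^*(s)\le p^*s+o(s)\qquad(s\to\infty).
\]
If $m=1$, the term $o(s)$ can be replaced by $O(s^{2/3}(\log s)^{1/3})$.
Both upper bounds, with the same $p^*$, remain valid if the actuator uses the hold strategy.
\end{theorem}
\begin{proof}
The lower bound is Theorem~\ref{thm:synthesis} with $d=\lceil p^*s\rceil-1$.
For the upper bounds we may assume $p^*<1$.
There is no $(p^*,1)$-certificate, because \eqref{eq:cert} would persist for larger $p$.
Apply Lemma~\ref{lem:boost} with $q=p^*$ and $I=[0,\infty)$, and then Lemma~\ref{lem:adapt} to the quotient $(\hat A,\hat B)$.
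For each small $\delta$ we obtain a loss rule under which the quotient state grows at least like $e^{\delta k}$ along the multiples of $N$.
Its losses are admissible whenever
\begin{equation}\label{eq:dbound}
d\ge(p^*+(K+1)\delta)s+M.
\end{equation}
As $\delta$ is arbitrary, $d^*(s)\le p^*s+o(s)$.

\emph{Single input.}
We estimate $M$ in terms of $\delta$.
The survival rule of the $(p^*,1/2)$-family also meets the budget of every $p\ge p^*$, so $c$ and $R_0$ can be taken independent of $\delta$.
By \eqref{eq:J}, $J=O(\delta^{-1}\log\delta^{-1})$.
We show below that the norms can be chosen with $\ecc(V_t)\le C(1+t)$, uniformly in $\delta$.
Then \eqref{eq:N} gives $N=O(\delta^{-1})$, so $M=O(\delta^{-2}\log\delta^{-1})$.
Taking $\delta=(s^{-1}\log s)^{1/3}$ in \eqref{eq:dbound} proves the claim.

Use $\tau$ and $\|\cdot\|$ from the proof of Lemma~\ref{lem:boost}, and put $\nu=e^{2\tau}-1$.
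Only $t>\tau$ needs attention, and then $a\le1\le b$.
The pair $(\hat A,\hat B)$ is controllable; scale the input so that $\|\hat B\|=1$.
Normalize $V_t$ to have maximum $1$ on $\{\|x\|=1\}$.
By monotonicity of $\cT$, the norm $U=\cT^nV_t$ is a lower norm, and
\[
\max_{0\le i\le n}b^{-i}V_t(\hat A^ix)\le U(x)\le(\|\hat A\|/a)^n\|x\|.
\]
Controllability gives $U(\hat B)\ge b^{-n}/C$.
Let $\varepsilon=\nu U(\hat B)/(1+b)$.
The norm $\max\{U,\varepsilon\|\cdot\|\}$ has eccentricity at most $C(1+t)$.
To see that it is a lower norm, it suffices to consider $x$ with $U(x)<\varepsilon\|x\|$ and $U(\hat Ax)<b\varepsilon\|x\|$.
If $|u|\le\nu\|x\|$, then $\|\hat Ax+\hat Bu\|\ge\|x\|$.
Otherwise,
$U(\hat Ax+\hat Bu)\ge\nu\|x\|U(\hat B)-b\varepsilon\|x\|=\varepsilon\|x\|$.
Since $a\le1$, the required inequality holds in both cases.

\emph{Hold strategy.}
For $w=0$ and $k\geq1$, the increments $\xi_k=x_k-x_{k-1}$ satisfy
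\[
\xi_{k+1}=A\xi_k+\mu_kB(u_k-\ua_{k-1}),
\]
which is \eqref{eq:plant} with the zero strategy.
With $\mu_0=0$, the vector $\xi_1=(A-I)x_0$ can be prescribed freely.
The same loss rule, applied to $\xi$ from time $1$, makes $\xi$ and hence $x$ unbounded.
This adds one loss to $M$.
\end{proof}

Both sides of the theorem have finite witnesses, which has the following consequence.

\begin{corollary}
If $A$ and $B$ are rational and satisfy Assumption~\ref{ass}, then $p^*$ can be computed to any prescribed accuracy.
\end{corollary}
\begin{proof}
For rational $p\in(0,1)$ and an integer $N\geq1$, consider two statements.
(a)~There is a $(p,1)$-certificate whose norms are maxima of at most $N$ linear forms.
(b)~On some quotient, a loss rule with at most $pN$ losses in $N$ steps guarantees $|x_N|\ge2|x_0|$.
Both are first-order sentences over the reals, and hence decidable \cite{Tarski1951}.
Statement (a) implies $p\le p^*$, and by polyhedral approximation it holds for some $N$ if $p<p^*$.
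If $p>p^*$, then (b) holds for some $N$ by the proof of Theorem~\ref{thm:capacity}.
Conversely, repeating the rule in (b) gives divergence with $L(j,k)\le p(k-j)+2N$, so (b) implies $p\ge p^*$ by Theorem~\ref{thm:synthesis}.
Starting from $0\le p^*\le1$ and enumerating $(p,N)$ yields lower and upper bounds that converge to $p^*$.
\end{proof}

We make no claim about the efficiency of this procedure.

\section{OPTIMAL $\ell_2$-GAIN}\label{sec:gain}
For long windows, the existence of a controller is thus decided by the ratio $d/s$.
We now show that the achievable gain is governed by the number $d$.

\subsection{Small loss ratios}
Define
\[
\Lambda=\inf\{b:(A,B)\text{ has a cascade with all rates }(1,b)\}.
\]

\begin{theorem}[Optimal gain]\label{thm:gain}
Let Assumption~\ref{ass} hold. Then $\sr(A)\le\Lambda\le|\det\Au|$, and
\[
\gamma^*(d,s)\ge\Lambda^d\quad\text{for all }(d,s).
\]
Moreover, there is a constant $C$, depending only on $(A,B)$, such that
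\[
\gamma^*(d,s)\le C(d+1)^n\Lambda^d\quad\text{whenever } s\ge C(d+1).
\]
\end{theorem}
\begin{proof}
\emph{Range of $\Lambda$.}
In any cascade $b_j\ge\sr(A_{jj})$, so $\Lambda\ge\sr(A)>1$.
The stable subpair has an upper norm with rates $(1,1)$.
For the unstable quotient, choose coordinates in which $\sum_{k\ge1}\Au^{-k}\Bu\Bu^\top(\Au^{-k})^\top=I$.
Then $\Au\Au^\top=I+\Bu\Bu^\top$.
All singular values of $\Au$ are at least $1$, so the largest is at most $|\det\Au|$.
The orthogonal projection $\Pi$ onto $(\im\Bu)^\perp$ satisfies $\Pi\Au\Au^\top\Pi=\Pi$.
Hence $|\cdot|$ is an upper norm with rates $(1,|\det\Au|)$.

\emph{Lower bound.}
For $b<\Lambda$, Lemma~\ref{lem:alt} gives a lower norm with rates $(1,b)$ on a quotient.
View it as a seminorm on $\R^n$, normalized to have maximum $1$ on the unit sphere.
Let $b\uparrow\Lambda$.
By the Arzel\`a--Ascoli theorem, a subsequence converges to a normalized seminorm $V$ with
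$\max\{V(Ax)/\Lambda,V(Ax+Bu)\}\ge V(x)$ for all $x,u$.
Take a controller with finite gain and a unit vector $v$ with $V(v)=1$.
Let $x_0=0$, $\mu_0=1$, $w_0=\pm v$, and $w_k=0$ for $k\ge1$.
One of the two signs gives $V(x_1)\ge1$.
From time $1$, use the greedy loss rule of $V$ until $d$ losses have occurred, and drop nothing afterwards.
This is admissible.
If fewer than $d$ losses ever occurred, \eqref{eq:greedy} would give $V(x_k)\ge1$ for all $k\geq1$, contradicting $z\in\ell_2$.
Hence $|x_k|\ge V(x_k)\ge\Lambda^d$ for some $k$.

\emph{Upper bound, step 1: the infimum is attained.}
Suppose that $(\Au,\Bu)$ has no cascade with rates $(1,\Lambda)$.
By Lemma~\ref{lem:alt} and \eqref{eq:greedy}, there are $\theta>1$, an initial state and a loss rule that force $|x_k|\ge\theta^k\Lambda^{L(0,k)}/C$.
Take a cascade of $(A,B)$ with rates $(1,b)$, where $\Lambda\le b<\theta\Lambda$.
Its greedy feedbacks satisfy \eqref{eq:casc}, so
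\[
|x_k|\le C(k+1)^nb^{L(0,k)}\le C(k+1)^n(b/\Lambda)^k\Lambda^{L(0,k)}.
\]
This is a contradiction.
Fix a cascade of $(\Au,\Bu)$ with rates $(1,\Lambda)$.
Its diagonal pairs are controllable, since all their eigenvalues lie outside the unit circle and their loss-free trajectories can be kept bounded.

\emph{Step 2: one diagonal pair.}
Let $V$ be its upper norm and let $w=0$.
We construct a routine that works in rounds of $n$ steps and maintains a stake $\varepsilon\in(0,1]$, initially $1$.
In a round that starts at $x$, it simulates two copies of the pair, both started at $x$ and subject to the actual losses.
The first uses the greedy feedback.
The second uses an open-loop input, linear in $x$, that would reach zero in $n$ loss-free steps.
The routine applies $1-\varepsilon$ times the first input plus $\varepsilon$ times the second.
The true state is the same combination of the two simulated states.

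Choose $c_0\ge1$ such that the second copy always ends with norm at most $c_0V(x)$.
A round without loss multiplies $V$ by at most $1-\varepsilon$.
A round with $\ell\ge1$ losses multiplies it by at most $\Lambda^\ell(1+c_0\varepsilon)$.
Put $\eta=1/(2c_0)$.
After a round with losses, halve $\varepsilon$.
After a round without loss, replace $\varepsilon$ by $\min\{1,(1+\eta)\varepsilon\}$, unless $\varepsilon$ was already $1$.
In that case the state is zero and the routine terminates.
Since $(1-\varepsilon)e^{\varepsilon}\le1$ and $(1+c_0\varepsilon)e^{-c_0\varepsilon}\le1$, the quantity
$V(x_k)\Lambda^{-L(0,k)}e^{2c_0\varepsilon}$ does not increase from round to round.
Therefore, for a constant $C_1$,
\begin{equation}\label{eq:routine}
|x_k|+|u_k|\le C_1\Lambda^{L(0,k)}|x_0|.
\end{equation}
Suppose that $i$ rounds with losses and $j$ rounds without have passed, and that the routine has not terminated.
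The cap at $1$ has been active at most $i$ times, so $1\ge\varepsilon\ge2^{-i}(1+\eta)^{j-i}$.
Thus $j\le Ci$.
After enlarging $C_1$, the routine terminates within $C_1(d+1)$ steps if these steps contain at most $d$ losses.

\emph{Step 3: superposition.}
At time $k+1$ the controller can reconstruct $w_k$.
It starts a separate routine for each block component of $w_k$, and likewise for $x_0$ at time $0$.
It also starts one for each coupling term that a running routine feeds into an earlier block.
The applied input is the sum of all their inputs, so the state of $(\Au,\Bu)$ is the sum of all their states.

The response to $w_k$ consists of chains of at most $n$ routines, and each routine starts at most $nC_1(d+1)$ others.
If $s\ge n(C_1(d+1)+1)$, every chain ends within one window.
The loss counts in \eqref{eq:routine} along a chain refer to disjoint intervals, so they add up to at most $d$.
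The response is therefore bounded by $C(d+1)^{n-1}\Lambda^d|w_k|$ and vanishes after $C(d+1)$ steps.
Young's inequality gives the gain $C(d+1)^n\Lambda^d$.
The stable subpair is a stable time-invariant system driven by these signals and by $w$, which changes only $C$.
For $w=0$, the same description shows that $x_k\to0$.
\end{proof}

Theorem~\ref{thm:gain} quantifies the benefit of computation at the actuator.
Consider a model-based actuator in the spirit of \cite{Feng2017}.
It applies a stabilizing linear feedback to a state estimate, which is reset to $x_k$ at each success and propagated by the model otherwise.
The estimation error is a sum of at most $d$ terms $A^iw_{k-1-i}$, so the gain is at most $C(d+1)^n\sr(A)^d$.
Whenever $\Lambda>\sr(A)$, this is exponentially better than every controller with the zero strategy.
Note also that, for each $p<p^*$, the gain $C^{d+1}$ of the static controller is bounded by a constant times a fixed power of $\gamma^*(d,s)$.

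\subsection{All ratios below capacity}
Let Assumption~\ref{ass} hold and let $m=1$.
For $t\ge0$, let $H(t)$ be the infimum of $\log a$ over the upper norms of $(\Au,\Bu)$ with rates $(a,ae^t)$.
Since rates may be increased, $H(t)$ is nonincreasing and $H(t)+t$ is nondecreasing.
Thus $H$ is continuous, and $H(0)=\log\sr(A)>0$.
Define
\[
T(q)=\inf\{t\ge0:H(t)+qt<0\}.
\]
Every certificate of $(\Au,\Bu)$ has a single block, because a diagonal pair without input cannot have $a_j<1$.
The capacity of $(\Au,\Bu)$ is at least $p^*$, since otherwise the loss rule from the proof of Theorem~\ref{thm:capacity} would destabilize $(A,B)$ at a ratio below $p^*$.
Hence $0<T(q)<\infty$ and $H(T(q))=-qT(q)$ for $0\le q<p^*$.
Put
\begin{align*}
E_-(p)&=\sup_{0\le q\le p}(p-q)T(q),\\
E_+(p)&=\max_{T(0)\le t\le T(p)}\big(H(t)+pt\big).
\end{align*}

\begin{theorem}[Gain exponent]\label{thm:exponent}
Let Assumption~\ref{ass} hold, $m=1$, and $0<p<p^*$. As $s\to\infty$,
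\[
E_-(p)-o(1)\le\tfrac1s\log\gamma^*(\lfloor ps\rfloor,s)\le E_+(p)+o(1).
\]
If $H(t)/t$ is nonincreasing on $[T(0),T(p)]$, then $E_-(p)=E_+(p)$.
\end{theorem}
\begin{proof}
Let $d=\lfloor ps\rfloor$. Terms $O(1)$ are independent of $s$.

\emph{Lower bound.}
Fix $q\in[0,p)$ and $0<T<T(q)$.
Lemma~\ref{lem:boost}, applied to $(\Au,\Bu)$, gives a quotient with a $(q+K\delta,e^{2\delta})$-family on $[0,T]$.
Take $\delta$ so small that $q'=q+(K+1)\delta<p$.
In the proof of Lemma~\ref{lem:adapt}, replace $t_j$ and $\psi$ by their minima with $T$, and use the greedy loss rule in every round.
This preserves \eqref{eq:ratio}.
Only finitely many norms occur, so $N$ can be chosen with $\ecc(V_{t_j})\le\delta N/2$ for all $j$.
Then \eqref{eq:pot} holds with $\log\rho-\delta=\delta$, and $\Psi(D)\ge TD-O(1)$.

Take a controller with finite gain and excite the quotient by a unit impulse, as in the proof of Theorem~\ref{thm:gain}.
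Run the rule until the debt first reaches $d-q's-3N$, and drop nothing afterwards.
For large $s$ the debt never exceeds $d-q's-2N$, so the losses are admissible.
The threshold is reached, since otherwise \eqref{eq:pot} would make the state diverge.
At that time, \eqref{eq:pot} gives $\log|x_k|\ge T(p-q')s-O(1)$.
Now let $s\to\infty$, then $\delta\to0$, then $T\uparrow T(q)$.

\emph{Upper bound.}
Fix $F>E_+(p)$ and $\delta>0$.
Let $t_-=T(0)$, so that $pt_-<F$.
Choose $t_+>T(p)$ such that $H(t_+)+pt_+<0$ and $H(t)+pt<F$ on $[t_-,t_+]$.
For each $t$ in a finite $\delta$-net of this interval, take an upper norm of $(\Au,\Bu)$ with rates $(e^{F-pt},e^{F+(1-p)t})$.
Choose $N$ so that all their eccentricities are at most $\delta N$.
We describe a routine for $(\Au,\Bu)$ with $w=0$ and $|x_0|=1$, and extend it by scaling.

Its first phase works in rounds of $N$ steps with a reserve $R$, initially $0$.
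After a round with $\ell$ losses, the reserve becomes $R^+=\max\{0,\tilde R\}$, where $\tilde R=R+pN-\ell$.
Let $\phi(R)$ be $t_-+\delta R/N$ clipped to $[t_-,t_+]$, and let $\Phi(R)=\int_0^R\phi$.
In each round, use the greedy feedback for a net point $t$ with $|t-\phi(R)|\le\delta$.
Then $\log|x|$ changes by at most $(F+\delta)N+t(\ell-pN)$, while
\[
\Phi(R^+)-\Phi(R)\le t(pN-\ell)+2\delta N+t_-(R^+-\tilde R).
\]
The quantity $L(0,k)+R$ increases by $pN+R^+-\tilde R\in[pN,N]$.
Since $t_-<F/p$, at the end of each round we have
\[
\log|x_k|+\Phi(R)\le\frac{F+3\delta}{p}\big(L(0,k)+R\big).
\]
End the phase at the first such time $k_1$ with $L(0,k_1)+R\ge ps$, and let $R_1$ be the reserve at that time.
Then $k_1\le s+N$, and $\log|x_k|\le(F+3\delta)s+O(1)$ for $k\le k_1$.
Because $\Phi(R)\ge t_+R-O(1)$,
\begin{equation}\label{eq:phase}
\log|x_{k_1}|\le(F+3\delta)s-t_+R_1+O(1).
\end{equation}

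Put $G(k)=L(0,k)-pk$. We claim that $G(k)-G(k_1)\le R_1+N$ for all $k$.
Admissibility gives $G(k+s)\le G(k)$, so we may assume $k\le s$.
For $k\le k_1$, the claim holds because $R_1$ is the maximum of $G(k)-G(k_1)$ over the multiples $k\le k_1$ of $N$.
For $k_1<k\le s$, we have
$G(k)-G(k_1)\le L(k_1,k)\le ps-L(0,k_1)\le R_1$.

From time $k_1$ on, use the greedy feedback of an upper norm with rates $(\sigma e^{-pt_+},\sigma e^{(1-p)t_+})$, where $\sigma<1$.
It gives
$|x_k|\le C\sigma^{k-k_1}e^{t_+(G(k)-G(k_1))}|x_{k_1}|$.
With \eqref{eq:phase} and the claim, we obtain for all $k$
\[
|x_k|+|u_k|\le Ce^{(F+3\delta)s}\sigma^{\max\{0,k-s\}}.
\]
Start a separate routine for $x_0$ and for each $w_k$, and treat the stable subpair as in Theorem~\ref{thm:gain}.
Young's inequality gives $\gamma^*(d,s)\le Cs\,e^{(F+3\delta)s}$, which proves the upper bound.

\emph{Equality.}
Let $t\in[T(0),T(p)]$ and $q=-H(t)/t$.
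Monotonicity gives $q\in[0,p]$ and $H(t')+qt'\ge0$ for $T(0)\le t'\le t$.
For $t'<T(0)$ this inequality holds since $H(t')\ge0$.
Hence $T(q)\ge t$ and $H(t)+pt=(p-q)t\le E_-(p)$.
\end{proof}

\section{EXAMPLE}\label{sec:example}
For $\lambda>1$, consider
\[
A=\begin{bmatrix}0&1\\-\lambda^2&\lambda\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix}.
\]
The eigenvalues are $\lambda e^{\pm\mathrm i\pi/3}$, so $A^3=-\lambda^3I$ and every cascade has one block.
An upper norm with rates $(a,b)$ exists if and only if $b\ge\lambda$ and, for some $g\in\R$,
\begin{equation}\label{eq:ex}
|g|\le a,\qquad\lambda|\lambda-g|\le ab,\qquad\lambda^3\le ab^2.
\end{equation}
For necessity, let $y=(1,g)^\top$ minimize $V$ among the vectors with first entry $1$, and let $h=(1,0)$.
Then $\min_uV(Ax+Bu)=|hAx|V(y)$.
Taking $x=A^{l-1}y$ gives $|hA^ly|\le ab^{l-1}$, which is \eqref{eq:ex} for $l=1,2,3$.
For sufficiency, take $V(x)=\max_{l=1,2,3}|hA^lx|/(ab^{l-1})$.
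Then $V(Ax)\le bV(x)$ and $V(y)\le1$, and the linear feedback $u=[\lambda^2\ \ g-\lambda]\,x$ gives $Ax+Bu=(hAx)y$.

For $a=\lambda v$ with $0<v\le1$, the best choice is $g=a$, and the least $b$ is $\lambda\max\{v^{-1/2},(1-v)/v\}$.
The two terms agree at $v=\varphi^{-2}$, where $\varphi$ is the golden ratio.
The function $\log(a^{1-p}b^p)$ is concave in $\log v$ on either side of this point, and it is positive at $v=1$.
As $v\to0$, it tends to $-\infty$ if $p<1/2$ and to $+\infty$ if $p>1/2$.
It follows that
\begin{align*}
p^*&=\max\Big\{\frac12,\ \frac23-\frac{\log\lambda}{3\log\varphi}\Big\},\\
\Lambda&=\max\{\lambda^{3/2},\ \lambda(\lambda-1)\}.
\end{align*}
In particular, $\Lambda$ lies strictly between $\sr(A)=\lambda$ and $|\det A|=\lambda^2$.

For $\lambda=1.1$ we get $p^*\approx0.6006$.
The single gain $[\lambda^2\ \ {-\lambda/\varphi}]$ achieves $\ell_2$-performance under $\binom{4}{10}$, under $\binom{400}{1000}$, and under every other constraint with $d/s\le0.6$.
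At the ratio $0.61$ and for long windows, no causal controller stabilizes the plant with either actuator strategy.

For $\lambda=3$ we get $p^*=1/2$ and $\Lambda=6$.
The range $t\ge T(0)$ corresponds to $v\le1/3$, with $H=\log(3v)$ and $t=\log((1-v)/v^2)$.
Here $t$ is a concave increasing function of $-H$ and is positive at $H=0$, so $H/t$ is nonincreasing.
By Theorem~\ref{thm:exponent}, the exact exponent is
\[
E(p)=\max_{0<v\le1/3}\big(\log3+(1-2p)\log v+p\log(1-v)\big),
\]
attained at $v=\min\{1/3,(1-2p)/(1-p)\}$.
The optimal gain is therefore $6^{d+o(d)}$ for $0<p\le2/5$.
For $2/5<p<1/2$ the base is larger than $6$, and it tends to $9$ as $p\to1/2$.
Thus the restriction on $s/(d+1)$ in Theorem~\ref{thm:gain} cannot be replaced by $d/s<p^*$.
A model-based actuator achieves the base $3$ at every ratio.

\section{CONCLUSIONS}\label{sec:conclusions}
We studied what causal state feedback can achieve under WHRT constraints with the zero strategy.
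For unstable, stabilizable plants without eigenvalues on the unit circle, the tolerable loss ratio converges to a capacity, and static feedback attains every smaller ratio.
For small loss ratios, the optimal $\ell_2$-gain from a full state disturbance to state and input is $\Lambda^d$ up to a polynomial factor.
Both quantities are determined by two-rate norms, without reference to the WHRT graph.

The exact gain exponent at larger ratios remains open for several inputs, and for a single input when the monotonicity condition fails.
Further open problems are the true order of $d^*(s)-p^*s$, efficient computation of $p^*$ and $\Lambda$, and output feedback without acknowledgments.

\end{document}
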